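# Root-N Generalized Mundlak Estimation under Network Confounding with Unrestricted Group Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper improves the central limit theorem that Fu, Wang and Zhang (2026) state for the generalized Mundlak estimator with graph neural networks. Their theorem requires many large independent groups, and nuisance estimates that recover the group effects. We construct weights from local permutations of the treatments that cancel group effects exactly, in both the assignment and the outcome. The resulting doubly robust estimator satisfies a Berry–Esseen bound at the root-$N$ scale, where $N$ is the total sample size. The bound is uniform in the number and sizes of the groups, and it allows arbitrary group intercepts and group-specific treatment effects. Treatments may interact with any bounded strength, and no mixing condition is imposed. We also give a consistent variance estimator and prove the required nuisance rates. An example shows that the earlier estimator can fail to be root-$N$ consistent under its stated assumptions.

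**Keywords:** incidental parameters, interference, double robustness, graph neural networks

## 1 Introduction

Observational data often come in groups, such as industries or villages, whose unobserved traits drive both treatments and outcomes. The linear fixed-effects model removes these traits by differencing, whatever the number and size of the groups. Nonlinear models usually lose this property, because the errors made in estimating one parameter per group accumulate into a bias (Neyman and Scott, 1948).

Mundlak (1978) replaced the group intercepts by group averages. Arkhangelsky and Imbens (2024) generalized this device by conditioning on a sufficient statistic, and obtained a doubly robust estimator for many small groups. He (2018) used such conditioning for inverse probability weighting. Yang (2018) and Arkhangelsky and Imbens (2022) chose weights that cancel additive effects in the outcome, and Ben-Michael et al. (2026) compared the two strategies. These papers exclude interference between units.

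For a single network without latent group confounding, Leung and Loupos (2022) combined graph neural networks (GNNs) with the approximate neighborhood interference of Leung (2022). Their theory requires dependence to decay in both outcomes and treatments. Wang et al. (2024) proved GNN convergence rates under a dependency graph, and Liu (2026) treated many networks of bounded size. Cattaneo et al. (2025) showed that strongly dependent treatments can change the limit law of a standard estimator.

The closest work is Fu, Wang and Zhang (2026), henceforth FWZ, who brought the Mundlak and GNN approaches together. Their main result, Theorem 2, asserts root-$N$ normality when the number of groups $M$ and all group sizes $N_g$ diverge. The product of the two nuisance mean squared errors must be $o_p(1/(MN_g))$. Two difficulties remain. First, a free intercept in each group cannot be estimated with mean squared error below order $1/N_g$, so the propensity score must then have mean squared error $o_p(1/M)$. Second, their weak dependence lemma needs a restriction on the dependence among treatments, which their assumptions do not contain.

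This paper addresses both difficulties with a new estimator. It compares each unit with an *anchor*, a member of the same group that has the target exposure. This comparison cancels the group effect in the outcome. The unit is brought to that exposure by permuting a few treatments, which cancels the group effect in the assignment probabilities. The rate conditions therefore concern only what is left after both cancellations.

Several of the tools have precedents. Removing stratum effects through treated–untreated pairs goes back to Mantel and Haenszel (1959). Our exponential inequality adapts the method of Chatterjee (2007). The principle that conditional centering can replace mixing appears in Comets and Janžura (1998) and Deb (2025).

We examine the result in two analytical examples. The first follows the simulation design of FWZ and gives a normal approximation error of order $N^{-1/2}\log N$, whatever the ratio of $M$ to $N_g$. In the second, their assumptions hold and their conclusion fails, while the new estimator remains asymptotically normal.

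## 2 Model Specification

### 2.1 Set up

There are $N$ units in $M\ge1$ groups, and unit $i$ belongs to group $g(i)$. We observe covariates $X$, a network $A$, treatments $W\in\{0,1\}^N$ and outcomes $Y_i=Y_i(W)$. The vector $L$ of group labels is unobserved. Groups need not be independent, and links may cross them. The exposure of unit $i$ is a known function $T_i(w)$, and we compare two of its values, $t\ne t'$.

Each group is divided into *cells* determined by $(X,A)$. Let $S(w)$ list the number of treated units in each cell, and put
$$\mathcal F=\sigma(X,A,L,S(W)),\qquad \Omega=\{w:S(w)=S(W)\}.$$
For $w\in\Omega$, write
$$Y_i(w)=\mu_i(w)+e_i(w),\qquad \mu_i(w)=E[Y_i(w)\mid\mathcal F]=\alpha_{g(i)}(T_i(w))+m_i(w).\tag{1}$$
The $\mathcal F$-measurable functions $\alpha_g$ contain the group intercepts and group-specific treatment effects. They are unrestricted and will never be estimated. Since $\alpha_g=0$ is allowed, (1) by itself imposes nothing.

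Throughout, $\kappa\ge1$ is a fixed constant of any size. The letter $C$ denotes constants that depend only on $\kappa$ and on the parameters $\beta$ and $\eta$ introduced below.

### 2.2 Identification

**Assumption 1 (Assignment).** $P(W=w\mid X,A,L)=e^{H(w)}\Lambda(S(w))$. The real function $H$, called the log carrier, is determined by $(X,A)$. The function $\Lambda\ge0$ may depend on $(X,A,L)$ in any way.

**Assumption 2 (Unconfoundedness).** Given $(X,A,L)$, the vector $W$ is independent of the collection of all potential outcomes.

**Assumption 3 (Local exposure).** $T_i(w)$ depends only on the coordinates in a known set $D_i$ with $|D_i|\le\kappa$. Each unit belongs to at most $\kappa$ of these sets.

Let $\Delta_jf(w)$ be the change in $f(w)$ when $w_j$ is flipped, and let $\|\cdot\|$ be the supremum norm on $\{0,1\}^N$. For $\beta\in[0,1]$, call an array $f=(f_1,\dots,f_N)$ *$\beta$-regular* if
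$$\max_i\|f_i\|\le\kappa,\qquad \max_i\sum_j\|\Delta_jf_i\|^\beta\le\kappa,\qquad \max_j\sum_i\|\Delta_jf_i\|^\beta\le\kappa,$$
where $0^0=0$. The case $\beta=1$ is the weakest and bounds only the total influence. The case $\beta=0$ bounds the number of nonzero influences.

**Assumption 4 (Bounded total influence).** The array $m$ extends from $\Omega$ to a $\beta$-regular array. The array $\Delta H=(\Delta_1H,\dots,\Delta_NH)$ is 1-regular.

This covers $H(w)=\sum_i\theta_iw_i+\sum_{i<j}\theta_{ij}w_iw_j$ whenever the $\theta_i$ and the absolute row sums of the symmetric matrix $(\theta_{ij})$ are bounded. The bound need not be small, so phase transitions are allowed.

The outcome condition follows from approximate neighborhood interference with summable decay. Suppose $m_i$ is bounded and, on $\Omega$, lies within $\gamma(\ell)$ of a function of the treatments within distance $\ell$. Let $n(\ell)$ be the largest size of such a neighborhood. Telescope the approximations and truncate each increment to its bound on $\Omega$. This gives a $\beta$-regular extension if $\sum_\ell n(\ell+1)\gamma(\ell)^\beta$ is bounded.

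**Theorem 1.** *Under Assumptions 1 and 2, given $\mathcal F$, the vector $W$ is independent of the potential outcomes and has law proportional to $e^H$ on $\Omega$. Let $\pi$ be a permutation that preserves each cell, and write $(\pi w)_j=w_{\pi(j)}$. For every function $F$,*
$$E[F(\pi W)\mid\mathcal F]=E\big[e^{H(\pi^{-1}W)-H(W)}F(W)\mid\mathcal F\big].\tag{2}$$

*Proof.* The factor $\Lambda(S(w))$ is constant on $\Omega$. Conditioning on a function of $W$ preserves the independence in Assumption 2. Since $\pi$ is a bijection of $\Omega$, (2) is a change of variables. ∎

This is the usual sufficiency argument. From now on all probabilities are conditional on $\mathcal F$. The conditional law of $W$ does not involve $L$, so all results also hold when $L$ is deleted from $\mathcal F$ throughout.

**Moves.** A move is a tuple $a=(s,i,k,J)$. Here $s\in\{t,t'\}$, the units $i$ and $k$ belong to the same group, and $J$ is an injection of $D_i\setminus D_k$ into the complement of $D_k$ that sends each unit into its own cell. Let $E_a$ be the union of the domain and range of $J$. Extend $J$, by any fixed rule, to a cell-preserving permutation $\pi_a$ that fixes every unit outside $E_a$. Give the move the weight
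$$\nu_a=\frac1{N_{g(i)}\times\#\{\text{injections }J\text{ for }(i,k)\}}.$$
Thus a uniform $J$ redraws the treatments in $D_i\setminus D_k$ and leaves those in $D_k$ alone. Define
$$q^s_{ik}(w)=P_J\{T_i(\pi_aw)=s\}.$$
This is a known hypergeometric probability. On $\Omega$ it depends only on $w_{D_k}$. We extend it to all $w$ through that dependence, with value zero for patterns that do not occur in $\Omega$.

**Overlap.** Fix $\eta\in(0,1)$. Unit $k$ is an anchor for $(i,s)$ if
$$\chi^s_{ik}(w)=\mathbf 1\{T_k(w)=s,\ q^s_{ik}(w)\ge\eta\}$$
equals one. Let $n_{is}(w)$ be the number of anchors. Let $B_i\in\{0,1\}$ be any function of $(X,A,S(W))$ that selects the population of interest. With $\phi(x)=\min\{1,(2x-1)_+\}$, put
$$b_i(w)=B_i\prod_{s\in\{t,t'\}}\phi\Big(\frac{n_{is}(w)-2}{\eta N_{g(i)}}\Big),\qquad N_b=\sum_ib_i(W).$$
These overlap weights are observed. Some trimming is unavoidable, because $\alpha_g(s)$ does not affect the data when no member of group $g$ has exposure $s$. In large groups the trimming disappears.

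**Proposition 1.** *Let Assumptions 1–4 hold. Suppose that $P(T_i=s)\ge1/\kappa$ for both $s$ whenever $B_i=1$, and that such units form at least a share $1/\kappa$ of each group. If $\eta$ is small enough, depending only on $\kappa$, then*
$$P\{b_i(W)\ne B_i\text{ for some }i\}\le C\sum_ge^{-N_g/C}.$$

**Estimand.** With sign $+$ for $s=t$, sign $-$ for $s=t'$, and $0/0=0$, define
$$\psi_a(w)=\pm\frac{N_{g(i)}b_i(w)}{n_{is}(w)}\cdot\frac{\chi^s_{ik}(w)}{q^s_{ik}(w)}\cdot\mathbf 1\{T_i(\pi_aw)=s\}.$$
Summing first over $J$ and then over $k$ gives, for each $(s,i)$ and $w\in\Omega$,
$$\sum_{k,J}\nu_a\psi_a(w)=\pm b_i(w).\tag{3}$$
For an array $f$, let
$$\Theta(f)=\sum_a\nu_a\psi_a(W)\{f_i(\pi_aW)-f_k(\pi_aW)+f_k(W)\}.$$
The estimand is $\tau=\Theta(\mu)/N_b$.

FWZ define their estimand through potential outcomes $Y_i(t)$ indexed by the exposure. When outcomes have that form, (3) gives
$$\tau=\frac1{N_b}\sum_ib_i(W)\,E[Y_i(t)-Y_i(t')\mid\mathcal F].$$
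With $L$ deleted from $\mathcal F$, this is their $\tilde\tau_{(t,t')}$ with $b_i$ in place of $B_i$. Under Proposition 1 the two coincide with probability tending to one if $\min_gN_g/\log(2M)\to\infty$.

When the exposure mapping is misspecified, $\tau$ is the effect of locally reassigning treatments to give a unit exposure $t$ rather than $t'$, net of the spillover on its anchor. The other treatments keep their realized values, as in Sävje et al. (2021). Subtracting the spillover changes $\tau$ by at most $CM/N_b$ (Appendix A.1).

**Weights.** Put $\rho_a(w)=\exp\{H(\pi_a^{-1}w)-H(w)\}$. Define $\omega_1,\dots,\omega_N$ by the identity, for all $y\in\mathbb R^N$,
$$\sum_j\omega_jy_j=\sum_a\nu_a\big\{\psi_a(W)y_k+\rho_a(W)\psi_a(\pi_a^{-1}W)(y_i-y_k)\big\}.\tag{4}$$
Call $\mathcal I_{gs}=\{j:g(j)=g,\ T_j(W)=s\}$, for $s\in\{t,t'\}$, a *stratum*.

**Corollary 1.** *Let Assumptions 1–3 hold.*

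*(a) The weights vanish outside the strata, and $\sum_{j\in\mathcal I_{gs}}\omega_j=\pm\sum_{i:g(i)=g}b_i(W)$. This remains true if $H$ is replaced by any other function.*

*(b) For every fixed array $f$, the imbalance $Z(f)=\sum_j\omega_jf_j(W)-\Theta(f)$ has mean zero. In particular, $E\sum_j\omega_jY_j=E\,\Theta(\mu)$.*

*Proof.* If $\psi_a(W)\ne0$, then $k\in\mathcal I_{gs}$ with $g=g(i)$. If $\psi_a(\pi_a^{-1}W)\ne0$, then both $i$ and $k$ lie in $\mathcal I_{gs}$. The second term of (4) therefore adds nothing to a stratum total, and (3) gives (a). Next,
$$Z(f)=\sum_a\nu_a\{(\rho_au_av_a)(W)-(u_av_a)(\pi_aW)\},\tag{5}$$
where $u_a=\psi_a\circ\pi_a^{-1}$ and $v_a=\mathbf 1\{T_i=T_k=s\}(f_i-f_k)$. Each term has mean zero by (2). ∎

For illustration, let $T_i=W_i$, and consider a group that is a single cell with $n_1$ treated units and $b_i=1$. Its treated units contribute to (4) the amount
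$$N_g\bar y_1+\frac1{n_1-1}\sum_{i:W_i=1}\ \sum_{l:W_l=0}e^{H(W^{il})-H(W)}(y_i-\bar y_1).$$
Here $\bar y_1$ is the treated mean and $W^{il}$ exchanges the treatments of $i$ and $l$. If $N_g\le1/\eta$, three treated and three untreated units suffice for $b_i=B_i$.

### 2.3 Estimation

Let $\hat H$ and $\hat m$ be nuisance estimates, and let $\hat\omega$ be given by (4) with $\hat H$ in place of $H$. With residuals $R_j=Y_j-\hat m_j(W)$, the estimator is
$$\hat\tau=\frac1{N_b}\Big\{\Theta(\hat m)+\sum_j\hat\omega_jR_j\Big\}.$$

The residuals still contain the group effects, so we estimate the variance by differencing, in the leave-out spirit of Kline et al. (2020). Order each stratum cyclically by unit index, and let $j^-$ and $j^+$ be the neighbors of $j$ in that order. Set
$$V_j=(R_j-R_{j^-})(R_j-R_{j^+}).$$
Halve this value in strata of size two, and put $V_j=0$ outside the strata. The variance estimator is
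$$\hat\sigma^2=\frac N{N_b^2}\sum_j\hat\omega_j^2V_j.$$

Nuisance errors are measured by
$$\|f\|_N^2=\frac1N\sum_{g,s}\sum_{j\in\mathcal I_{gs}}\{f_j(W)-\bar f_{gs}\}^2,\qquad d_N(G)^2=\frac1N\sum_a\nu_a\sum_\pm\{G(\pi_a^{\pm1}W)-G(W)\}^2,$$
where $\bar f_{gs}$ is the stratum mean of $f_j(W)$. The first seminorm ignores the effects $\alpha_g$, and the second ignores every function of $S$.

### 2.4 Construction of the Sufficient Statistic

The exponential family in Assumption 4 of FWZ has a statistic $\sum_i\Phi_i(w_i)$, where $\Phi_i$ is determined by covariates and links. Put two members of a group in the same cell when they share the value of $\Phi_i(1)-\Phi_i(0)$. Their statistic is then a function of $S$, and Assumption 1 holds whenever their carrier is positive. For their recommended statistic $(\overline W_g,\overline X_g,\overline{A_gW_g},\overline{A_gX_g})$, the cells are the degree classes within each group.

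### 2.5 Graph Neural Networks

Let $\mathcal M$ be a class of arrays and $\mathcal H$ a class of log carriers, both determined by $(X,A,S(W))$. Natural estimates are
$$\hat m\in\arg\min_{f\in\mathcal M}\|Y-f\|_N,\qquad \hat H\in\arg\min_{G\in\mathcal H}\mathcal L(G),\tag{6}$$
where
$$\mathcal L(G)=\sum_a\nu_a\sum_\pm\exp\big[\{G(\pi_a^{\pm1}W)-G(W)\}/2\big].$$
This is the minimum probability flow loss of Sohl-Dickstein et al. (2011), applied to our moves. It involves no normalizing constant and no group parameter.

A class of arrays has *entropy at most $h$* if it contains $e^h$ or fewer arrays that approximate every member to within $1/N$ in supremum norm.

Consider GNNs of bounded depth, with node inputs $(w_i,X_i)$ and bounded outputs, on a network of bounded degree. Let $\mathcal M$ consist of their node outputs and $\mathcal H$ of the sums of their node outputs. Then $\mathcal M$ and $\{\Delta G:G\in\mathcal H\}$ consist of 0-regular arrays. If there are $K\le N$ bounded parameters, and the outputs are Lipschitz in them with a constant polynomial in $N$, both entropies are $O(K\log N)$.

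## 3 Asymptotic Theory

All limits are taken as $N\to\infty$, with no condition on $M$ or on the $N_g$. Define
$$\sigma^2=\frac N{N_b^2}\sum_j\hat\omega_j^2\operatorname{Var}(Y_j\mid W).$$

**Assumption 5 (Moments).** The processes $e_1(\cdot),\dots,e_N(\cdot)$ are independent. For $w\in\Omega$, $Ee_i(w)^2\ge1/\kappa$ and $E|e_i(w)|^3\le\kappa$.

Independence corresponds to Assumption 8(a) of FWZ. They require more than four moments.

**Assumption 6 (Nuisance estimates and overlap).**

(a) $\hat H$ is computed from $(W,X,A)$, and $\max_j\|\Delta_j\hat H\|\le\kappa$.

(b) $\hat m$ lies in an $\mathcal F$-measurable class $\mathcal M$ of $\beta$-regular arrays with entropy at most $h$, where $h\ge1$.

(c) With probability at least $1-\zeta$,
$$\|\hat m-m\|_N\le r,\qquad d_N(\hat H-H)\le r',\qquad N_b\ge N/\kappa.$$

No sample splitting is needed. Cross-fitting can, however, replace the entropy bound. Suppose the groups form a fixed number of independent folds with no interference between them, and the regular array used in each fold is trained on the others. Then Theorems 2 and 3 hold for every $h\ge1$.

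The next lemma takes the place of weak dependence.

**Lemma 1.** *Under Assumptions 1–4, for every $\beta$-regular array $f$ and $|\lambda|\le1/C$,*
$$E\exp\big\{\lambda Z(f)-C\lambda^2N\|f\|_N^{2-\beta}\big\}\le1.$$

**Theorem 2.** *Under Assumptions 1–6, $1/\kappa\le\sigma^2\le C$ whenever $N_b\ge N/\kappa$. With $\Phi$ the standard normal distribution function,*
$$\sup_x\Big|P\Big\{\frac{\sqrt N(\hat\tau-\tau)}{\sigma}\le x\Big\}-\Phi(x)\Big|\le C\Big\{\sqrt N\,rr'+\sqrt{hr^{2-\beta}}+\frac h{\sqrt N}+e^{-h}+\zeta\Big\}.\tag{7}$$
*The ratio may be defined arbitrarily when $N_b=0$. The constant does not depend on $M$, the group sizes, $\Lambda$ or the effects $\alpha_g$. In particular, $\sqrt N(\hat\tau-\tau)/\sigma\to_d\mathcal N(0,1)$ if*
$$\sqrt N\,rr'\to0,\qquad hr^{2-\beta}\to0,\qquad h/\sqrt N\to0,\qquad\zeta\to0.\tag{8}$$

The first condition in (8) is the product rate of FWZ, now imposed only on errors from which the group effects have been removed. The theorem covers a single group, many groups of bounded size, and any mixture of sizes.

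The proof also gives $\hat\tau-\tau=O_p(rr'+\sqrt{h/N})$ when $\zeta\to0$ and $h=o(N)$. Both nuisance errors are always bounded. Hence $\hat\tau$ is consistent if either of them tends to zero.

**Theorem 3.** *Under Assumptions 1–6 and (8), $\hat\sigma^2/\sigma^2\to_p1$. Consequently $\sqrt N(\hat\tau-\tau)/\hat\sigma\to_d\mathcal N(0,1)$.*

The HAC estimator of FWZ needs a bandwidth and is asymptotically biased. Theorem 3 gives asymptotically exact coverage without a bandwidth. We next derive the nuisance rates, which FWZ assume.

**Theorem 4.** *Let Assumptions 1–5 hold, with $Ee^{\lambda e_i(w)}\le e^{\kappa\lambda^2}$ for all real $\lambda$ and with $\Delta H$ $\beta$-regular. Let $\mathcal M$ and $\{\Delta G:G\in\mathcal H\}$ be classes of $\beta$-regular arrays with entropy at most $h\ge1$. Suppose they approximate $m$ and $\Delta H$ in supremum norm to within $\epsilon$ and $\epsilon'$. Then, with probability at least $1-Ce^{-h}$, any minimizers in (6) satisfy*
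$$\|\hat m-m\|_N\le C\{(h/N)^{1/2}+\epsilon\},\qquad d_N(\hat H-H)\le C\{(h/N)^{1/(2+\beta)}+\epsilon'\}.$$

Substitution in (8) yields conditions that involve no assumed estimation rate.

**Corollary 2.** *In the setting of Theorem 4, suppose $P(N_b\ge N/\kappa)\to1$. Then $\sqrt N(\hat\tau-\tau)/\hat\sigma\to_d\mathcal N(0,1)$ in each of the following cases:*

*(a) $\beta=0$, $h=o(N^{1/2})$ and $\epsilon+\epsilon'=o(N^{-1/4})$;*

*(b) $\beta=1$, $h=o(N^{1/3})$, $\epsilon=O(N^{-1/3})$ and $\epsilon'=o(N^{-1/6})$.*

## 4 Analytical Study

### 4.1 A Design with Group Heterogeneity

The simulations of FWZ use independent logistic treatments, with a group term and a degree term in the index. Their outcomes have the form
$$Y_i=\alpha_{g(i)}+\tau_{g(i)}T_i+\theta_1X_i+\theta_2\bar W_i+e_i,$$
where a bar denotes an average over neighbors and the errors are normal. Consider this design with bounded covariates and degrees, and with the cells of Section 2.4.

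The group and degree terms are absorbed by $\Lambda$. What remains is
$$H(w)=\sum_iw_i(\gamma_1X_i+\gamma_2\bar X_i),\qquad m_i(w)=\theta_1X_i+\theta_2\bar w_i.$$
Fitting these two-parameter models over bounded parameter sets gives $\beta=0$, $\epsilon=\epsilon'=0$ and $h=C\log N$. By Theorem 4, the right side of (7) is at most
$$C\{N^{-1/2}\log N+P(N_b<N/\kappa)\}.$$
This holds for all values of the $2M$ parameters $(\alpha_g,\tau_g)$, even when $M$ is proportional to $N$.

### 4.2 A Design with Strong Dependence

Let each group be a ring with an even number $n$ of units. Half of them have $X_i=1$ and half have $X_i=-1$. Let $T_i=W_i$, and let $Y_i=e_i$ be independent standard normal variables. Put
$$U_g=\frac1n\sum_{i:g(i)=g}X_i(2W_i-1).$$
Independently across groups, treat exactly half of the units, with probability proportional to $\exp(2nU_g^2)$.

**Proposition 2.** *Let $M,n\to\infty$. Use the true assignment law and the outcome estimate $n^{-1/4}X_i$ at both exposures. Assumptions 1–8 of FWZ hold and their asymptotic variance equals 4, but their estimator satisfies*
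$$\sqrt{Mn}\,\big|\hat\tau_{\text{GME-GNN}}-\tilde\tau\big|\to_p\infty.$$
*With $B_i=1$ and $\eta=1/4$, the estimator of Section 2.3 satisfies $\sqrt N(\hat\tau-\tau)/\hat\sigma\to_d\mathcal N(0,1)$.*

*Proof.* Both estimands are zero. The balancing statistic of FWZ is constant, and the symmetry $w\mapsto1-w$ makes each propensity score equal to $1/2$. Their exponential family assumption holds with natural parameter zero. Their interference coefficients are all zero. The nuisance mean squared errors are $0$ and $n^{-1/2}$. Thus their assumptions hold, and
$$\sqrt{Mn}\,\hat\tau_{\text{GME-GNN}}=\frac2{\sqrt{Mn}}\sum_i(2W_i-1)e_i-\frac{2n^{1/4}}{\sqrt M}\sum_gU_g.$$
The first term is $\mathcal N(0,4)$. One assignment has $U_g=1$, so
$$P(|U_g|\le1/2)\le2^ne^{n/2-2n}\to0.$$
The $U_g$ are therefore independent, symmetric and bounded, with variance eventually above $1/8$. By the central limit theorem, the second term diverges in absolute value.

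For the new estimator, $\|\Delta_jH\|\le8$. For $j\ne l$, $\|\Delta_j\Delta_lH\|$ equals $16/n$ within a group and zero otherwise. Also $b_i=1$ for $n\ge8$. Theorem 3 applies with $r=n^{-1/4}$, $r'=0$ and $h=1$. ∎

## 5 Conclusion

Weights built from anchors and local permutations remove group effects from the assignment and the outcome at the same time. They give root-$N$ inference for any configuration of groups with enough overlap, without weak dependence among treatments. The normal approximation has an explicit error bound, and the variance and nuisance functions can be estimated from the same sample.

The result concerns a new estimator, and its assumptions are not weaker than those of FWZ in every respect. Exposure sets must be bounded, influence is controlled in the worst case, and the carrier must be regular. Overlap is measured given the cell counts, which can exclude units near very small cells. Under a misspecified exposure mapping, the outcome model must take other units' treatments as inputs. We make no claim of efficiency and report no numerical experiments.

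## Appendix: Proofs

### A.1 Regular families

A *system* is a finite collection of weights $\nu_a\ge0$, sets $E_a$, and cell-preserving permutations $\pi_a$ that fix all units outside $E_a$, such that
$$|E_a|\le C,\qquad \sum_{a:j\in E_a}\nu_a\le C\quad\text{for all }j.$$

The moves form a system. Clearly $|E_a|\le2\kappa$. Let $j$ lie in the cell $\mathcal C$. A nonempty set $\mathcal C\setminus D_k$ has at least $|\mathcal C|/(\kappa+1)$ units, so for each $(i,k)$,
$$P_J(j\in E_a)\le\mathbf 1\{j\in D_i\}+(\kappa+1)\frac{|D_i\cap\mathcal C|}{|\mathcal C|}.\tag{9}$$
The right side does not involve $k$, and its sum over $i$ is at most $\kappa(\kappa+2)$.

A family $(u_a)$ is called $\beta$-regular if
$$\|u_a\|\le C,\qquad\sum_j\|\Delta_ju_a\|^\beta\le C,\qquad\sum_a\nu_a\|\Delta_ju_a\|^\beta\le C$$
for all $a$ and $j$. The moves with a given $i$ have total weight 2, as do those with a given $k$. Hence $\sum_a\nu_a=2N$, and a $\beta$-regular array $f$ yields $\beta$-regular families $(f_i)_a$ and $(f_k)_a$.

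**Lemma A1.** *Parts (a)–(c) hold in any system.*

*(a) A $\beta$-regular family is 1-regular. Uniformly bounded and Lipschitz functions of a fixed number of $\beta$-regular families form a $\beta$-regular family.*

*(b) If $(u_a)$ is $\beta$-regular, so is $(u_a\circ\pi_a^{\pm1})$.*

*(c) If $\Delta G$ is $\beta$-regular, so is $(G\circ\pi_a^{\pm1}-G)$. In particular, $(\rho_a)$ is 1-regular.*

*(d) The family $(\psi_a)$ is 1-regular.*

*Proof.* Part (a) follows from boundedness and the subadditivity of $x\mapsto x^\beta$.

In (b) and (c) the functions are bounded; for (c) the bound is $\sum_{l\in E_a}\|\Delta_lG\|$. By the definition of a system, the terms with $j\in E_a$ then contribute at most $C$ to each sum. For $j\notin E_a$, flipping $j$ commutes with $\pi_a^{\pm1}$. This proves (b), and it gives
$$\|\Delta_j(G\circ\pi_a^{\pm1}-G)\|^\beta\le\sum_{l\in E_a}\|\Delta_l\Delta_jG\|^\beta.$$
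Summing over $j$, or over $a$ with weights $\nu_a$, proves (c).

For (d), the last two factors of $\psi_a$ are a bounded function of $w_{D_k}$ and a bounded function of $(\pi_aw)_{D_i}$. They are regular by Assumption 3 and (b). The first factor is a bounded Lipschitz function of the two shares $n_{is}/N_{g(i)}$, because it vanishes when either share is below $\eta/2$. Finally,
$$\|\Delta_j(n_{is}/N_{g(i)})\|\le\#\{k:g(k)=g(i),\ j\in D_k\}/N_{g(i)},$$
and the right side sums to at most $\kappa$ over $i$ and over $j$. ∎

We can now verify the bound on anchor spillovers stated in Section 2.2. By (9), the moves with a given $k$ and with $j\in E_a$ have total weight at most $C/N_{g(k)}$. A move does not change $T_k$. Therefore
$$\sum_a\nu_a|\psi_a(W)|\,|\mu_k(\pi_aW)-\mu_k(W)|\le C\sum_k\frac1{N_{g(k)}}\sum_j\|\Delta_jm_k\|\le CM.$$

### A.2 The exponential inequality

Write $p=2-\beta$.

**Lemma A2.** *In any system, let $(u_a)$ be 1-regular and $(v_a)$ be $\beta$-regular. Put*
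$$Z=\sum_a\nu_a\{\rho_au_av_a-(u_av_a)\circ\pi_a\},\qquad Q=\sum_a\nu_a|v_a|^p.$$
*There is $K_0\ge1$, depending only on the constants of the system and of regularity, such that $E\exp(\lambda Z-K_0\lambda^2Q)\le1$ for $|\lambda|\le1/K_0$.*

*Proof.* Replacing $u$ by $-u$ if necessary, assume $\lambda\ge0$. Let $K_0\ge1$ and $K_0\lambda\le1$. Then
$$\Psi:=\lambda Z-K_0\lambda^2Q=\lambda\sum_a\nu_a\sum_{l=1}^3y_{al}z_{al},$$
where the three pairs $(y_{al},z_{al})$ are
$$(\rho_au_a,\ v_a),\qquad(-u_a\circ\pi_a,\ v_a\circ\pi_a),\qquad(-K_0\lambda,\ |v_a|^p).$$
By Lemma A1, the $y$ families are 1-regular and the $z$ families are $\beta$-regular, with constants free of $K_0$ and $\lambda$. Hence $\|\Delta_j\Psi\|\le C$.

Let $\tilde E$ denote expectation under the law proportional to $e^{H+\Psi}$ on $\Omega$. Each $\pi_a$ changes $H+\Psi$ by at most $C$, so
$$\tilde E[F\circ\pi_a]\le C\tilde EF\quad\text{for all }F\ge0.\tag{10}$$
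Write $\nabla_aF=F\circ\pi_a-F$ and $\xi_a=|v_a\circ\pi_a|$. Applying (2) to $u_av_ae^\Psi$ gives
$$\tilde EZ=\sum_a\nu_a\tilde E\big[\{(u_av_a)\circ\pi_a\}(e^{\nabla_a\Psi}-1)\big]\le C\lambda\sum_{a,a',l}\nu_a\nu_{a'}\tilde E\big[\xi_a|\nabla_a(y_{a'l}z_{a'l})|\big].$$

For bounded $\xi,x\ge0$, we have both $\xi x\le C(\xi^p+x^p)$ and $\xi x\le x^\beta(\xi^p+x^p)$. Since $|\nabla_a(yz)|\le|\nabla_ay||z|+C|\nabla_az|$, it follows that
$$\xi_a|\nabla_a(yz)|\le C\big(\|\nabla_ay\|+\|\nabla_az\|^\beta\big)\big(\xi_a^p+|z|^p+|\nabla_az|^p\big).$$
Put $x_a=\tilde E|v_a|^p$. For $z=z_{a'l}$, (10) bounds the expectation of the last factor by $C(x_a+x_{a'})$. The preceding factor, summed over $l$, is at most
$$\Gamma_{aa'}=\sum_l\sum_{j\in E_a}\big(\|\Delta_jy_{a'l}\|+\|\Delta_jz_{a'l}\|^\beta\big).$$
Regularity and $|E_a|\le C$ give $\sum_{a'}\nu_{a'}\Gamma_{aa'}\le C$. Regularity and $\sum_{a:j\in E_a}\nu_a\le C$ give $\sum_a\nu_a\Gamma_{aa'}\le C$. Thus
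$$\tilde EZ\le C\lambda\sum_{a,a'}\nu_a\nu_{a'}\Gamma_{aa'}(x_a+x_{a'})\le C_1\lambda\tilde EQ,$$
where $C_1$ does not depend on $K_0$. Take $K_0=\max(1,C_1)$. On $[0,1/K_0]$,
$$\frac d{d\lambda}\log Ee^\Psi=\tilde EZ-2K_0\lambda\tilde EQ\le0,$$
and $\log Ee^\Psi=0$ at $\lambda=0$. ∎

*Proof of Lemma 1.* The families in (5) satisfy the conditions of Lemma A2. Moreover,
$$\sum_a\nu_av_a(W)^2=\sum_{g,s}\frac1{N_g}\sum_{i,k\in\mathcal I_{gs}}\{f_i(W)-f_k(W)\}^2\le2N\|f\|_N^2.\tag{11}$$
Hölder's inequality gives $Q\le2N\|f\|_N^p$. ∎

We also need a uniform version for the system of moves. Fix $u$, and let $v$ range over a class of $\beta$-regular families that has a $C/N$-net of at most $e^h$ members. For each $\lambda\in(0,1/K_0]$, with probability at least $1-2e^{-h}$,
$$|Z|\le K_0\lambda Q+Ch/\lambda\quad\text{for every }v\text{ in the class}.\tag{12}$$
Indeed, by Markov's inequality, each member of the net violates $|Z|\le K_0\lambda Q+2h/\lambda$ with probability at most $2e^{-2h}$. Passing from the net to the class changes $Z$ and $Q$ by at most $C$.

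### A.3 Proof of Theorem 2

Put $\delta=m-\hat m$. By Corollary 1(a) and (3), the group effects contribute the same amount to $N_b\hat\tau$ and to $N_b\tau$, namely $\sum_ib_i(W)\{\alpha_{g(i)}(t)-\alpha_{g(i)}(t')\}$. Hence
$$N_b(\hat\tau-\tau)=\sum_j\hat\omega_je_j(W)+Z(\delta)+\sum_j(\hat\omega_j-\omega_j)\delta_j(W).\tag{13}$$

*First term.* The estimated ratios $\hat\rho_a$ and the $\psi_a$ are bounded. The moves with $i=j$ or $k=j$ have total weight at most 4. Thus $|\hat\omega_j|\le C$.

The weights at exposure $t$ sum to $N_b$, so $\sum_j\hat\omega_j^2\ge N_b^2/N$. These two facts give the bounds on $\sigma^2$.

Given $W$, the weights are fixed, and the errors are independent and centered by Theorem 1. On the event $N_b\ge N/\kappa$, the classical Berry–Esseen inequality shows that the first term, divided by $N_b\sigma/\sqrt N$, has a conditional distribution function within $C/\sqrt N$ of $\Phi$.

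*Second term.* Apply (12) to the families in (5) generated by $m-f$, $f\in\mathcal M$, with
$$\lambda=\min\{1/K_0,\ (h/(Nr^p))^{1/2}\}.$$
Outside an event of probability $2e^{-h}$, the inequality $\|\delta\|_N\le r$ implies
$$|Z(\delta)|\le C(\sqrt{Nhr^p}+h).$$
Under cross-fitting, $Z(\delta)$ is a sum over folds. Condition on the other folds and apply (12) to a class with one member. This gives the same bound, with constants that also depend on the number of folds.

*Third term.* With $G=\hat H-H$, we have $|\hat\rho_a-\rho_a|\le C|G\circ\pi_a^{-1}-G|$. By (4), (11) and Cauchy–Schwarz, the third term is at most $CNd_N(G)\|\delta\|_N$ in absolute value.

Outside an event of probability $\zeta+Ce^{-h}$, the last two terms of (13), divided by $N_b\sigma/\sqrt N$, are therefore bounded by
$$C\big(\sqrt{hr^p}+h/\sqrt N+\sqrt N\,rr'\big).$$
Since $\Phi$ is Lipschitz, (7) follows.

Under (8), we may enlarge $h$ so that $h\to\infty$ while (8) still holds. This gives the limit law. Dividing (13) by $N_b$ and replacing $h$ by large multiples of itself gives the stated bound on $\hat\tau-\tau$. ∎

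### A.4 Proof of Theorem 3

The group effects cancel in each $V_j$. First replace $R_j$ by $e_j=e_j(W)$.

If a stratum has at most two units, then $b_i(W)=0$ throughout its group, so its weights sum to zero. A single unit then has weight zero, and two units have equal squared weights. It follows that $\sum_j\hat\omega_j^2V_j$ equals $\sum_j\hat\omega_j^2e_j^2$ plus a sum of $O(N)$ products $e_je_l$, with $j\ne l$ and bounded coefficients.

Given $W$, products over distinct pairs are centered and uncorrelated, so their sum is $O_p(\sqrt N)$. The variables $\hat\omega_j^2e_j^2$ are independent with bounded moments of order $3/2$. By the weak law of large numbers, their sum is $\sum_j\hat\omega_j^2\operatorname{Var}(Y_j\mid W)+o_p(N)$.

Now restore $\delta$. Summing over the units in the strata gives $\sum_j(\delta_j-\delta_{j^\pm})^2\le4N\|\delta\|_N^2$. By Cauchy–Schwarz, $\sum_j\hat\omega_j^2V_j$ changes by $O_p\{N(r+r^2)\}$. This is $o_p(N)$, since (8) implies $r\to0$. The lower bounds on $N_b$ and $\sigma^2$ complete the proof. ∎

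### A.5 Proof of Theorem 4 and Corollary 2

*Outcome.* Let $\Pi$ be the projection that centers a vector within each stratum and sets its other coordinates to zero. For $f\in\mathcal M$, put $\delta_f=(m-f)(W)$. Since $\Pi$ removes the group effects,
$$N\|Y-f\|_N^2=|\Pi e|^2+2\langle e,\Pi\delta_f\rangle+N\|m-f\|_N^2.$$
Condition on $W$. The sub-Gaussian bound with $\lambda=1/(8\kappa)$ and a union bound give
$$|\langle e,\Pi\delta_f\rangle|\le N\|m-f\|_N^2/8+16\kappa h$$
on the net, with probability at least $1-2e^{-h}$.

By convexity, $E\exp(N^{-1}\sum_j|e_j|)\le2e^\kappa$. Thus $N^{-1}\sum_j|e_j|\le h$ with probability at least $1-Ce^{-h}$. On both events, every $f\in\mathcal M$ satisfies
$$2|\langle e,\Pi\delta_f\rangle|\le N\|m-f\|_N^2/2+Ch.$$
Comparing $\hat m$ with the approximating array gives $N\|m-\hat m\|_N^2\le3N\epsilon^2+Ch$.

*Carrier.* Let $H+G\in\mathcal H$. All increments of $H$ and $G$ under a move are bounded, so Taylor's formula gives
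$$\mathcal L(H+G)-\mathcal L(H)=Z_G/2+R_G,\qquad Nd_N(G)^2/C\le R_G\le CNd_N(G)^2,$$
where
$$Z_G=\sum_a\nu_a\sum_\pm e^{\{H(\pi_a^{\pm1}W)-H(W)\}/2}\{G(\pi_a^{\pm1}W)-G(W)\}.$$
This is the statistic of Lemma A2 with $u_a=\rho_a^{-1/2}$ and $v_a=G\circ\pi_a^{-1}-G$. For these families, $Q\le CNd_N(G)^p$.

Put $y=(h/N)^{1/(2+\beta)}+\epsilon'$. We may assume $y\le1$, since $d_N(G)\le C$. Apply (12) with $\lambda=\theta y^\beta$, where $0<\theta\le1/K_0$. Using $y^\beta d^{2-\beta}\le y^2+d^2$, we obtain, for all $G$ at once,
$$|Z_G|\le C\theta N\{y^2+d_N(G)^2\}+CNy^2/\theta.$$
For a sufficiently small constant $\theta$, this yields
$$Nd_N(G)^2/C-CNy^2\le\mathcal L(H+G)-\mathcal L(H)\le CN\{d_N(G)^2+y^2\}.$$
The approximating carrier has $d_N(G)\le C\epsilon'$. Comparing it with $\hat H$ gives $d_N(\hat H-H)\le Cy$.

*Corollary 2.* Enlarge $h$ if necessary so that $h\to\infty$. In case (a), $r$ and $r'$ are $o(N^{-1/4})$. In case (b), $r=O(N^{-1/3})$ and $r'=o(N^{-1/6})$. In both cases (8) holds, and Theorem 3 applies. ∎

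### A.6 Proof of Proposition 1

Constants in this proof do not depend on $\eta$. Fix $g$ and $s$. Consider the system indexed by $(i,J)$, where $i$ is in group $g$ and $J$ is any cell-preserving injection of $D_i$. For each $i$, give these injections equal weights that sum to one.

The probability $q_i=P_J\{T_i(\pi_aw)=s\}$ is constant on $\Omega$. By (2), $q_i\ge P(T_i=s)/C$. Hence $q_i\ge1/C$ whenever $B_i=1$, and $\sum_iq_i\ge N_g/C$.

Apply Lemma A2 with $u_a=1$, $v_a=\mathbf 1\{T_i=s\}$ and $\lambda=-1/K_0$. Here $Q=|\mathcal I_{gs}|$ and $Z\le C|\mathcal I_{gs}|-\sum_iq_i$. Thus
$$E\exp\{N_g/C-C|\mathcal I_{gs}|\}\le1.$$
After enlarging $C$, Markov's inequality gives $|\mathcal I_{gs}|\ge N_g/C$ with probability at least $1-e^{-N_g/C}$.

Fix $i$ with $B_i=1$ and an integer $n_0$. Exclude each $k$ for which $D_k$ meets $D_i$, or meets a cell of fewer than $n_0$ units that also meets $D_i$. At most $\kappa^2(n_0+1)$ units are excluded.

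For any other $k$, a uniform $J$ hits $D_k$ with probability at most $\kappa^2/n_0$. Conditional on missing $D_k$, it has the law used to define $q^s_{ik}$. Hence $q^s_{ik}\ge q_i-\kappa^2/n_0\ge\eta$ for a large constant $n_0$ and small $\eta$.

It follows that $n_{is}\ge|\mathcal I_{gs}|-C$ for every such $i$. On the event above, this is at least $\eta N_g+2$ when $\eta$ is small and $N_g\ge C$. For smaller groups the claimed bound is trivial. A union bound over $g$ and $s$ completes the proof. ∎
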